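\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\mcL}{\mathcal{L}}
\newcommand{\mcW}{\mathcal{W}}
\newcommand{\mcD}{\mathcal{D}}
\newcommand{\mcS}{\mathcal{S}}
\newcommand{\mcQ}{\mathcal{Q}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\one}{\mathbf{1}}

\title{\bf Worst-Case Accuracy Thresholds for Optimal $k$-means and DP-means Graph Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral methods for clustering variables estimate a graph Laplacian and then group the rows of its first $K$ eigenvectors. We determine, up to constants, how accurate the estimate must be in the worst case for each of $K$ clusters to lie almost entirely in a group of its own. The error $\epsilon$ is the operator norm error divided by the eigen-gap, plus the relative error of the degrees. The clustering objectives are weighted by degree and minimized exactly, and cluster sizes are arbitrary. For $k$-means with the true number of clusters the threshold is $\epsilon\asymp K^{-1/4}$, whereas the usual perturbation argument requires $K^{-1/2}$. Past this threshold the optimum can merge two clusters. For DP-means with penalty $1/2$ the threshold is $\log\log K/\log K$. At a given accuracy, DP-means therefore handles exponentially more clusters, and it returns at most one extra group. The examples behind both lower bounds are regular partial correlation graphs with clusters of equal size. They show that consistency of the estimated eigenspace does not imply recovery of the clusters when $K$ grows.
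\end{abstract}

\section{Introduction}

Groups of dependent variables can often be read from a graph. In a Gaussian graphical model, mutually independent groups are the connected components of the partial correlation graph, and they determine the null space of its Laplacian $\mcL$. This suggests a method in two steps: compute an estimate $L$, and cluster the variables in the embedding given by its lowest eigenvectors.

\citet{BAB} carry out the second step with a Dirichlet process mixture, or with its small variance limit, the DP-means objective of \citet{KJ}. Their theory bounds $\|L-\mcL\|_{(2,2)}$ and the largest angle between the true and estimated eigenspaces, and they conclude that the clusters can be identified when these quantities vanish. Their simulations let the number $K$ of clusters grow with the dimension. In nearly all of them DP-means, with penalty $1/2$, does better than $k$-means supplied with the true $K$. This leaves two questions. How fast must the error vanish when $K$ grows? Can it really be better to leave the number of groups free than to fix it at the correct value?

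Most earlier work concerns $k$-means. The standard argument \citep{RCY,LR} passes from the operator norm to the Frobenius norm. It controls every cluster only if the error $\epsilon$, relative to the eigen-gap, is $O(K^{-1/2})$. A parallel literature uses the ratio $\Upsilon$ of the $(K+1)$st Laplacian eigenvalue to the largest conductance of a cluster. \citet{PSZ} and \citet{KM} require a ratio of order $K^3$. \citet{Miz} reduces this to $K$, with a relative symmetric difference of $O(K/\Upsilon)$ for each cluster. \citet{MS} need only a constant ratio, but they assume nearly equal volumes and bound the total error, so that whole clusters may be lost. These results allow approximate minimizers. \citet{Sinop} designs a different rounding algorithm that finds every cluster at a constant ratio, and argues informally that procedures like $k$-means miss clusters once the squared subspace error exceeds $1/K$.

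We answer both questions for exact minimizers of the degree-weighted objectives. We ask that each cluster lie almost entirely in a group of its own. Up to constants, the following conditions are sufficient for all graphs and necessary for some.
\begin{center}
\begin{tabular}{lcc}
\hline
 & Laplacian error & Eigenvalue ratio\\
\hline
$k$-means with the true $K$ & $\epsilon\lesssim K^{-1/4}$ & $\Upsilon\gtrsim K^{1/2}$\\
DP-means with penalty $1/2$ & $\epsilon\lesssim \log\log K/\log K$ & $\Upsilon\gtrsim\log K/\log\log K$\\
\hline
\end{tabular}
\end{center}
The first row is our main result. In its range, the misplaced fraction of each cluster is $O(1/\Upsilon)$, with no factor of $K$. The exponent comes from stray vertices. A few strays from each cluster can add up to a large cloud, and $k$-means may merge two clusters to free a center for it. DP-means pays for one more center instead, which explains the second row. Both lower bounds concern these clustering rules; by Sinop's theorem they are not information-theoretic.

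Both upper bounds rest on the boundedness of the spectral projector on $L^s$ for $s$ of order $\Upsilon$. The closest earlier estimates known to us are the tail bounds for eigenvector entries of \citet{GKLMS}, and the row-wise bounds of \citet{BDS}, which assume that every vertex has little weight leaving its cluster.

Section~\ref{sec:pre} sets up the problem. Section~\ref{sec:km} treats $k$-means, and Section~\ref{sec:dp} treats DP-means and the Dirichlet process posterior. Section~\ref{sec:disc} discusses the scope of the results. All proofs are in the Appendix.

\section{Clustering problem and preliminaries}\label{sec:pre}

\subsection{Laplacian embeddings and clustering rules}

Let $W=(w_{xy})$ be a symmetric nonnegative weight matrix on $V=\{1,\dots,p\}$ with positive degrees $d_x$. Put $D=\mathrm{diag}(d_x)$ and $L=I-D^{-1/2}WD^{-1/2}$. The eigenvalues of $L$ are $\lambda_1\le\dots\le\lambda_p$. Throughout, $K\ge2$ and $\lambda_{K+1}>0$. Let $y_x\in\mathbb R^K$ be row $x$ of the matrix of the first $K$ orthonormal eigenvectors.

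We write $\mu(S)=\sum_{x\in S}d_x$ for volume. Integrals, inner products and norms $\|\cdot\|_s$ of functions on $V$ refer to $\mu$, while $|\cdot|$ is the Euclidean norm. Following \citet{SM} and \citet{PSZ}, put $F(x)=d_x^{-1/2}y_x$. The centroid of a set and the cost of a partition are
\[
c_S=\frac1{\mu(S)}\int_SF,\qquad \cost(\mcS)=\sum_{S\in\mcS}\int_S|F-c_S|^2 .
\]
On a regular graph this is the ordinary within-group sum of squares of the $y_x$, as used by \citet{BAB}. A \emph{$k$-means partition} minimizes the cost over partitions with $K$ parts. A \emph{DP-means partition} minimizes $\cost(\mcS)+|\mcS|/2$ over all partitions.

Let $C_1,\dots,C_K$ be a partition of $V$ into true clusters. We say that $\mcS$ \emph{recovers the clusters with error $\eta$} if it has distinct parts $S_1,\dots,S_K$ such that
\[
\mu(C_k\setminus S_k)\le\eta\,\mu(C_k)\qquad\text{for every }k .
\]
This is the worst relative error of \citet{LR}, measured by volume. The recovery is \emph{tight} if also $\mu(S_k)\le3\mu(C_k)$ for every $k$.

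\subsection{Measures of accuracy}

Let $P$ be the orthogonal projector in $L^2(\mu)$ onto the span of the coordinates of $F$. Let $\Pi$ be the projector onto functions that are constant on each cluster. With $\cut(C)=\sum_{x\in C,y\notin C}w_{xy}$, define
\[
\phi=\frac1\Upsilon=\max_k\frac{\cut(C_k)}{\lambda_{K+1}\,\mu(C_k)},\qquad
\theta=\max\{\phi,\ \|P-\Pi\|_{(2,2)}\}.
\]
Here $\|\cdot\|_{(2,2)}$ is the Hilbert space operator norm.

In the statistical problem, the clusters are the components of a true graph $\mcW$. Denote its degree matrix by $\mcD=\mathrm{diag}(d_x^0)$, its Laplacian by $\mcL$, and the least positive eigenvalue of $\mcL$ by $\delta$. The error of the estimate $W$ is
\[
\epsilon=\frac{\|L-\mcL\|_{(2,2)}}{\delta}+\max_x\Big|\frac{d_x}{d_x^0}-1\Big| .
\]
The proof of Theorem 5.1 of \citet{BAB} controls both terms.

\begin{proposition}\label{prop:acc}
If $\phi\le1/4$, then $\theta\le\sqrt{2\phi}$. If $\epsilon\le1/10$, then $\theta\le3\epsilon$.
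\end{proposition}

Our lower bounds use \emph{admissible pairs} $(\mcW,W)$. This means that each matrix consists of the absolute partial correlations of a nondegenerate Gaussian law, with zero diagonal; that all degrees in both graphs equal $\sqrt p$; and that $\mcW$ has $K$ components of equal size. Such pairs satisfy the degree assumptions of \citet{BAB}, and for them $\epsilon=\|L-\mcL\|_{(2,2)}/\delta$.

Below, $a_0$ is a small and $A_0$ a large positive absolute constant.

\section{Clustering with a known number of clusters}\label{sec:km}

We begin with a guarantee that needs no assumption on degrees or cluster sizes.

\begin{theorem}\label{thm:kmup}
If $\theta\le a_0K^{-1/4}$, then every $k$-means partition recovers the clusters with error $A_0\theta^2$.
\end{theorem}

By Proposition~\ref{prop:acc}, the error is $O(\epsilon^2)$ when $\epsilon K^{1/4}$ is small, and $O(1/\Upsilon)$ when $\Upsilon K^{-1/2}$ is large. Neither condition can be relaxed by more than a constant factor.

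\begin{theorem}\label{thm:kmlow}
For every $K\ge256$ there is an admissible pair with $\delta=1$, $\epsilon\le7K^{-1/4}$ and $\Upsilon\ge\sqrt K/20$ that has the following property. Every $k$-means partition has a part containing at least a fraction $1-10K^{-1/2}$ of each of two clusters.
\end{theorem}

The two proofs compare the same two options. Let a fraction $a\asymp\epsilon^2$ of each cluster consist of strays. Attaching all the strays to one cluster costs about $1-1/(Ka)$. Merging two clusters has a net cost that can fall below $1$ by an amount of order $a$. The second option becomes competitive when $Ka^2\asymp1$.

\begin{remark}\label{rem:miz}
The recovery in Theorem~\ref{thm:kmup} need not be tight, since one part may absorb all the strays. For any fixed integer $b\ge1$ and large $K$, there is an admissible pair with $\Upsilon\ge K/(2b)$ for which every $k$-means partition has a part more than $b$ times as large as a cluster. Thus the linear condition of \citet{Miz} is optimal for the symmetric difference, even for exact minimizers.
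\end{remark}

\section{Nonparametric clustering}\label{sec:dp}

\subsection{Recovery by DP-means}

When the number of parts is free, strays no longer compete with clusters for centers.

\begin{theorem}\label{thm:dpup}
If $\theta^2K^{A_0\phi}\le a_0$, then every DP-means partition has $K$ or $K+1$ parts and recovers the clusters tightly with error $A_0\theta^2K^{A_0\phi}$.
\end{theorem}

The error is at most $\epsilon^2K^{O(\epsilon)}$ and at most $\phi K^{O(\phi)}$, up to a constant factor. It tends to zero as $K\to\infty$ if either $\epsilon$ or $\phi$ is below a small multiple of $\log\log K/\log K$. In particular, DP-means succeeds on the example of Theorem~\ref{thm:kmlow} for large $K$. It must use $K+1$ parts there, because a DP-means partition with $K$ parts is a $k$-means partition.

\subsection{Limits of Dirichlet process mixtures}

\citet{BAB} model the $y_x$ by a Dirichlet process mixture with concentration $\alpha_0$, kernel covariance $\sigma I$ and base measure $\mathrm N(0,\rho I)$. Put $u=\sigma/\rho$ and $Y_S=\sum_{x\in S}y_x$. Integrating out the means gives
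\begin{equation}\label{eq:post}
\Pr(\mcS\mid y)\propto\prod_{S\in\mcS}\alpha_0\,(|S|-1)!\,\Big(1+\frac{|S|}u\Big)^{-K/2}
\exp\Big\{\frac{|Y_S|^2}{2\sigma(|S|+u)}\Big\}.
\end{equation}
Fix a regular graph and $\rho$, take $\alpha_0=(1+\rho/\sigma)^{K/2}e^{-1/(4\sigma)}$, and let $\sigma\to0$. Then $2\sigma$ times the logarithm of the product tends to $K-\cost(\mcS)-|\mcS|/2$. The posterior therefore concentrates on DP-means partitions and inherits Theorem~\ref{thm:dpup}. No other choice of hyperparameters improves the order of the threshold for tight recovery.

\begin{theorem}\label{thm:dplow}
Fix $0<b<1$. For all large $K$ there is an admissible pair with $\delta\ge1/48$ and $\epsilon\le112\log\log K/\log K$ such that the following hold.
\begin{enumerate}
\item[(a)] No partition in which every vertex is nearest to its own centroid recovers the clusters with error $1-b$. This covers all fixed points of the DP-means iteration, for any penalty.
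\item[(b)] For all $\alpha_0,\sigma,\rho>0$, the posterior probability of tight recovery with error $1-b$ is at most $48\,b^{-3}(K-1)^{-1/3}$.
\end{enumerate}
\end{theorem}

By Proposition~\ref{prop:acc}, this example has $\Upsilon\gtrsim\log K/\log\log K$. The bound in (b) is uniform, so it also holds under any hyperprior on $(\alpha_0,\sigma,\rho)$ that yields a proper posterior.

\section{Summary and discussion}\label{sec:disc}

Operator norm consistency of a Laplacian guarantees recovery by these rules only when it comes with a rate. With error $\epsilon$, optimal $k$-means is reliable for up to order $\epsilon^{-4}$ clusters. Optimal DP-means is reliable until $\log K$ is of order $\epsilon^{-1}\log(1/\epsilon)$. This gives a worst-case reason to prefer the nonparametric rule even when $K$ is known.

The upper bounds concern global minimizers, and we do not prove that an efficient local search attains them. The lower bounds use deterministic estimates $W$. They limit what can be deduced from the accuracy of the Laplacian, but a particular estimator may have more benign errors. We also do not claim that stray vertices explain the simulation results of \citet{BAB}.

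\appendix
\section{Proofs}

The letter $A$ denotes an absolute constant that may change from line to line. Multiplying $W$ by a scalar changes neither $P$ nor any cost. When we study one cluster $C$, we may therefore assume $\mu(C)=1$.

\subsection{Proof of Proposition~\ref{prop:acc}}

Put $G=(I-D^{-1}W)/\lambda_{K+1}$ and $\tilde w=w/\lambda_{K+1}$. Then
\[
\langle Gf,g\rangle=\sum_{x<y}\tilde w_{xy}(f_x-f_y)\overline{(g_x-g_y)},\qquad \|(I-P)f\|_2^2\le\langle Gf,f\rangle .
\]
If $h$ is constant on clusters and $r\ge1$, then
\begin{equation}\label{eq:cut}
\sum_{x<y}\tilde w_{xy}|h_x-h_y|^r\le2^{r-1}\phi\,\|h\|_r^r .
\end{equation}
Taking $r=2$ shows that the first $K$ eigenvalues of $G$ lie in $[0,2\phi]$; the others are at least $1$. Since $P$ and $\Pi$ have equal rank, it also gives $\|P-\Pi\|_{(2,2)}=\|(I-P)\Pi\|_{(2,2)}\le\sqrt{2\phi}$. This proves the first claim.

Now let $\epsilon\le1/10$. Weyl's inequality gives $\lambda_{K+1}\ge(1-\epsilon)\delta$. For $h$ constant on clusters, the vector $v=\mcD^{1/2}h$ satisfies $|Lv|\le\epsilon\delta|v|$. Its distance from the span of the first $K$ eigenvectors of $L$ is thus at most $\epsilon|v|/(1-\epsilon)$. As $|D^{1/2}h-v|\le\epsilon|v|$, we obtain $\|(I-P)h\|_2\le3\epsilon\|h\|_2$. For $h=1_C$ we have
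\[
\frac{\cut(C)}{1+\epsilon}\le v^TLv\le\epsilon\delta|v|^2\le\frac{\epsilon\delta\,\mu(C)}{1-\epsilon},
\]
so $\phi\le2\epsilon$. \qed

\subsection{Bounds for the spectral projector}

From here on $\phi$ and $\theta$ serve only as upper bounds. If they vanish, we replace them by an arbitrarily small positive number.

\begin{lemma}\label{lem:Ls}
Let $\phi\le2^{-17}$ and $s=2^{-12}/\phi$. Then $\|Pf\|_s\le8\|f\|_s$ and $\|GPf\|_s\le128\phi\|f\|_s$ for all $f$.
\end{lemma}

\begin{proof}
For complex $u,v$, put $E(u,v)=\mathrm{Re}\,\{(u-v)\overline{(|u|^{s-2}u-|v|^{s-2}v)}\}$. We need
\begin{equation}\label{eq:scalar}
E(u,v)\ge2^{1-s}|u-v|^s,\qquad
E(u,v)\ge\frac2s\,\big||u|^{s/2-1}u-|v|^{s/2-1}v\big|^2 .
\end{equation}
The first follows from
$2E=(|u|^{s-2}+|v|^{s-2})|u-v|^2+(|u|^{s-2}-|v|^{s-2})(|u|^2-|v|^2)$.
The second is the Stroock--Varopoulos inequality \citep{Var}. For $u,v\ge0$ it follows from Cauchy--Schwarz applied to $\int_v^ut^{s/2-1}dt$. An angle $\vartheta$ between $u$ and $v$ adds $|uv|(|u|^{s-2}+|v|^{s-2})(1-\cos\vartheta)$ to $E$, and adds only $2|uv|^{s/2}(1-\cos\vartheta)$ to the squared modulus.

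Let $z$ be complex with $|z|=16\phi$. Suppose that $\|f\|_s=1$ and $\|(G-z)f\|_s\le2\phi$. Then $\|Gf\|_s\le18\phi$, so
\[
\sum_{x<y}\tilde w_{xy}E(f_x,f_y)=\mathrm{Re}\,\langle Gf,|f|^{s-2}f\rangle\le18\phi .
\]
We derive two incompatible bounds on $\|\Pi f\|_s$.

Let $s'$ be conjugate to $s$, and note that $s\ge32$. For $h$ constant on clusters, H\"older's inequality, \eqref{eq:cut} and \eqref{eq:scalar} give
\[
|\langle Gf,h\rangle|\le(2^{s-1}18\phi)^{1/s}(2^{s'-1}\phi)^{1/s'}\|h\|_{s'}\le3\phi\|h\|_{s'} .
\]
Hence $\|\Pi Gf\|_s\le3\phi$. Since $\Pi$ is a contraction on $L^s$, it follows that $\|\Pi f\|_s\le5/16$.

Next put $g=|f|^{s/2-1}f$. Then $\|g\|_2=1$ and $\langle Gg,g\rangle\le9s\phi$, so
\[
\|g-\Pi g\|_2\le3\sqrt{s\phi}+\sqrt{2\phi}\le1/16 .
\]
The clusters with $\int_C|g-\Pi g|^2\le2^{-7}\int_C|g|^2$ therefore carry at least half of $\int|g|^2=\int|f|^s$. Take such a cluster on which $f$ is not identically zero. Rescale $f$ by a complex number so that, on $C$, the mean of $|g|^2$ is $1$ and the mean of $g$ is nonnegative. The mean of $|g-1|^2$ is then at most $2^{-6}$. Now $f$ has the same argument as $g$, and $|f|$ lies between $|g|$ and $1$, so $|f-1|\le2|g-1|$. The mean of $f$ is thus within $1/4$ of $1$. This proves $\int_C|\Pi f|^s\ge(3/4)^s\int_C|f|^s$. Summing gives $\|\Pi f\|_s\ge(3/4)2^{-1/s}>5/16$, a contradiction.

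Consequently $(z-G)^{-1}$ has norm at most $1/(2\phi)$ on $L^s$ when $|z|=16\phi$. This circle encloses exactly the first $K$ eigenvalues. The lemma follows from $G^jP=(2\pi i)^{-1}\oint z^j(z-G)^{-1}dz$ for $j=0,1$.
\end{proof}

Fix a cluster $C$ with $\mu(C)=1$. Let $\osc(f)$ be the distance in $L^2(C,\mu)$ from $f$ to the constants.

\begin{lemma}\label{lem:osc}
Let $\theta\le2^{-17}$ and $J\ge1$. If $|u|\le1$ and the support of $u$ has volume at most $J$, then $\osc(Pu)\le A\theta J^{1/s}$.
\end{lemma}

\begin{proof}
Put $H=J^{1/s}$, $f=Pu$ and $g=f+Gf$. Lemma~\ref{lem:Ls} gives $\|g\|_s\le9H$ and $\osc(g)\le\osc(f)+128\phi H$. The mean $\bar g$ of $g$ on $C$ satisfies $|\bar g|\le9H$.

The operator $R=(I+G)^{-1}$ has nonnegative entries, fixes constants and is a contraction on $L^2$. Also $\|R-P\|_{(2,2)}\le1/2$. Write $f-\bar g=R(g-\bar g)=R(g_1+g_2+g_3)$, where
\[
g_1=(g-\bar g)1_C,\qquad g_2=g\,1_{V\setminus C}1_{\{|g|>18H\}},\qquad |g_3|\le27H\,1_{V\setminus C}.
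\]
Since $\Pi g_1=0$, we have $\|Rg_1\|_2\le(1/2+\theta)\osc(g)$. Next,
\[
\|Rg_2\|_2^2\le(18H)^{2-s}(9H)^s=(18H)^22^{-s}\le A\phi^2H^2 .
\]
On $C$ we have $|Rg_3|\le27H(I-R)1_C$, and $\|(I-R)1_C\|_2\le2\phi+\theta$. Together these give $\osc(f)\le\frac34\osc(f)+A\theta H$.
\end{proof}

\subsection{Structure of optimal partitions}

Define the \emph{quality} of a set by $q(S)=\mu(S)|c_S|^2=\|P1_S\|_2^2/\mu(S)\in[0,1]$. Since $\int FF^T=I$, we have the standard identities \citep[cf.][]{BJ}
\[
F(x)\cdot c_S=\frac{P1_S(x)}{\mu(S)},\qquad \cost(\mcS)=K-\sum_{S\in\mcS}q(S).
\]
Merging two parts raises the cost by
\[
\Delta(S,S')=q(S)+q(S')-q(S\cup S')=\frac{\mu(S)\mu(S')}{\mu(S)+\mu(S')}\,|c_S-c_{S'}|^2 .
\]
Replacing $P$ by $\Pi$ gives the ideal quality
\[
q_0(S)=\sum_k\frac{\mu(S\cap C_k)}{\mu(S)}\cdot\frac{\mu(S\cap C_k)}{\mu(C_k)} .
\]
Each of $|q-q_0|$, $|\sqrt q-\sqrt{q_0}|$ and $|\sqrt{1-q}-\sqrt{1-q_0}|$ is at most $\theta$.

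Call a partition \emph{separated} if $\Delta\ge1/10$ for every pair of parts. It then has at most one part of quality below $1/20$. As the qualities sum to at most $K$, it has at most $21K$ parts.

Fix a separated partition $\mcS$ and put $M=(100K)^3$. Let $\tau\le10^{-3}$ be a positive absolute constant, to be chosen in Lemma~\ref{lem:home}. For a cluster $C$, normalize $\mu(C)=1$ and write
\[
c=c_C,\qquad r_S=|c_S-c|,\qquad
\omega_S'=\max\Big\{\frac1{\mu(S)},\frac1M\Big\},\qquad
\omega_S=\min\{\omega'_S,\ 1+|c_S|^2\}.
\]
Call $x\in C$ \emph{good} if
\[
|(F(x)-c)\cdot c|\le\tau\quad\text{and}\quad|(F(x)-c)\cdot c_S|\le\tau\omega_S\ \text{ for all }S\in\mcS .
\]
Call it \emph{bad} otherwise.

\begin{lemma}\label{lem:good}
If $\theta\le2^{-17}$, the bad vertices form at most a fraction $\beta=A_1\theta^2K^{A_1\phi}$ of the volume of each cluster. Here $A_1\ge1$ depends only on $\tau$.
\end{lemma}

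\begin{proof}
For every vector $v$, the function $F\cdot v$ lies in the range of $P$. Hence
\begin{equation}\label{eq:var}
\int_C\{(F-c)\cdot v\}^2\le\|(I-\Pi)(F\cdot v)\|_2^2\le\theta^2|v|^2 .
\end{equation}
Put $I_S=\int_C\{(F-c)\cdot c_S\}^2=\osc(P1_S)^2/\mu(S)^2$. Apply Lemma~\ref{lem:osc} to $u=\sum\pm1_S$, where the sum runs over parts with $\mu(S)\le KM^2$. Averaging over independent signs gives, for these parts,
\[
\sum\mu(S)^2I_S\le A\theta^2(21K^2M^2)^{2/s}\le A\theta^2K^{A\phi}.
\]
For the remaining parts, \eqref{eq:var} and $|c_S|^2\le1/\mu(S)$ give $\sum M^2I_S\le21\theta^2$. Thus $\sum_SI_S/(\omega'_S)^2\le A\theta^2K^{A\phi}$.

If $q(S)\ge1/20$, then $\omega_S\ge\omega'_S/20$. For the one possible exception, \eqref{eq:var} gives $I_S/(1+|c_S|^2)^2\le\theta^2$. Therefore $\sum_SI_S/\omega_S^2\le A\theta^2K^{A\phi}$. Apply Markov's inequality to this sum and to \eqref{eq:var} with $v=c$.
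\end{proof}

Until the end of Section~\ref{app:dp}, we assume that $\beta$, and hence $\theta$, is below a sufficiently small absolute constant. The hypotheses of Theorems~\ref{thm:kmup} and \ref{thm:dpup} both ensure this. Comparing $q$ with $q_0$ gives
\begin{equation}\label{eq:qual}
\begin{aligned}
q(U)&\ge1-4\beta&&\text{if $U\subset C$ contains all good vertices of $C$},\\
q(Z)&\le4\beta&&\text{if $Z$ contains only bad vertices}.
\end{aligned}
\end{equation}
Put $e_S(x)=|F(x)-c_S|^2-|F(x)-c|^2=r_S^2-2(F(x)-c)\cdot(c_S-c)$. Since $|c_S|^2\le2+2r_S^2$, every good $x\in C$ satisfies
\begin{gather}
e_S(x)\ge(1-4\tau)r_S^2-8\tau,\label{eq:e1}\\
|e_S(x)-e_{S'}(x)-r_S^2+r_{S'}^2|\le2\tau(\omega_S+\omega_{S'}).\label{eq:e2}
\end{gather}
If all good vertices of $C$ lie in one part, we call that part the \emph{home} of $C$. Otherwise we call $C$ \emph{scattered}.

\begin{lemma}\label{lem:home}
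Let $\mcS$ be separated and have least cost among partitions with at most $|\mcS|$ parts. Let $B$ be the set of good vertices of a scattered cluster $C$. Then every part meeting $B$ has volume at least $M\mu(C)$. Making $B$ a new part lowers the cost by at least $1-4\beta-1/(100K)$.
\end{lemma}

\begin{proof}
Normalize $\mu(C)=1$, and suppose that a part of volume below $M$ meets $B$. Among the parts meeting $B$, let $S$ maximize $\omega_S$. Then $\omega_S>1/M$, so $\mu(S)<M$ and $\omega_S\mu(S)\le1$.

Let $S'$ be any other part meeting $B$. By optimality, each vertex is nearest to its own centroid. Thus $e_S-e_{S'}$ is nonpositive on $B\cap S$ and nonnegative on $B\cap S'$. By \eqref{eq:e2},
\[
|e_S-e_{S'}|\le8\tau\omega_S\ \text{ on }B,\qquad r_{S'}^2\le r_S^2+4\tau\omega_S .
\]

Consider two moves. The first puts all of $B$ into $S$, producing $S^+=S\cup B$. The second puts $B\cap S$ into one such $S'$, leaving $S^-=S\setminus B$. With all centers held fixed, either move raises the cost by at most $8\tau\omega_S$. Recentering a nonempty $S^\pm$ then lowers it by $|\int_{S^\pm}(F-c_S)|^2/\mu(S^\pm)$. Optimality implies
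\[
\Big|\int_{S^\pm}(F-c_S)\Big|^2\le8\tau\omega_S(\mu(S)+1)\le8\tau(4+2r_S^2),
\]
which is also true if $S^-$ is empty. The two integrals differ by $\int_B(F-c_S)$, and $|\int_B(F-c)|\le\theta$ by \eqref{eq:var}. Hence
\[
\mu(B)\,r_S\le\theta+2\sqrt{8\tau(4+2r_S^2)} .
\]
For small $\tau$ and $\theta\le\sqrt\tau$, this gives $r_S^2\le A\tau$, with $A$ independent of $\tau$. Then $\omega_S\le3$ and $r_{S'}^2\le A\tau$. Since $|c|^2\ge1-\theta^2$, we get $|c_S|\ge1/2$ and $\mu(S)\le4$. So $\Delta(S,S')\le A\tau$. We fix $\tau$ small enough that this contradicts separation.

For the last claim, hold the old centers fixed and give $B$ the center $c_B$. The cost falls by
\[
q(B)+\sum_S\int_{B\cap S}(|c_S|^2-2F\cdot c_S)\ \ge\ q(B)-2\sum_S\sqrt{\frac{\mu(B\cap S)}{M}}\ \ge\ 1-4\beta-2\sqrt{\frac{21K}{M}} .
\]
The last term is below $1/(100K)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:kmup}}

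For small $a_0$ we have $K^{A_1\phi}\le2$. Thus $\beta\le2A_1\theta^2$, and both $\beta$ and $K\beta^2$ are as small as we wish. Let $\mcS$ be a $k$-means partition. Splitting never raises the cost, so $\mcS$ is optimal among partitions with at most $K$ parts.

\emph{Step 1: $\mcS$ is separated.} If not, merge pairs with $\Delta<1/10$ until a separated partition remains. After $j\ge1$ merges it has $K-j$ parts, and the cost has risen by less than $j/10$. Distinct clusters satisfy
\[
|c_C-c_{C'}|^2=\Big\|P\Big(\frac{1_C}{\mu(C)}-\frac{1_{C'}}{\mu(C')}\Big)\Big\|_2^2\ge(1-\theta^2)\Big(\frac1{\mu(C)}+\frac1{\mu(C')}\Big).
\]
The $K$ balls with centers $c_C$ and radii $\frac12\mu(C)^{-1/2}$ are therefore disjoint. Choose $j$ of them that contain no centroid of the merged partition.

For each of these clusters, define good vertices relative to the merged partition. With $\mu(C)=1$, inequality \eqref{eq:e1} gives $e_S\ge1/5$ on them for every part $S$. Assigning them to a new center $c_C$ saves at least $1/10$. The savings add, since the other centers stay fixed. We obtain at most $K$ parts and a cost below that of $\mcS$, a contradiction.

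It now suffices to show that the clusters have distinct homes in $\mcS$. Suppose they do not.

\emph{Step 2: one more part saves almost $1$.} Some part $Z$ is not a home. If $Z$ contains a good vertex of $C$, then $C$ is scattered and $\mu(Z)\ge M\mu(C)$. Hence $q_0(Z)\le\beta+K/M$ and $q(Z)<1/20$. Only one part can have so low a quality, so there are exactly $K-1$ homes. This leaves two cases.

In the first, exactly one cluster is scattered. Make its good set $B$ a new part, and put $Z'=Z\setminus B$. In the second, no cluster is scattered, and one part $T$ is the home of exactly two clusters $C$ and $C'$. Replace $T$ and $Z$ by
\[
T\cap C,\qquad T\cap C',\qquad Z'=Z\cup\{T\setminus(C\cup C')\}.
\]
By \eqref{eq:qual}, this saves at least $2(1-4\beta)-1-4\beta$. In both cases the saving is at least $1-12\beta-1/(100K)$. By optimality of $\mcS$, the new partition has $K+1$ nonempty parts. Its part $Z'$ contains only bad vertices.

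\emph{Step 3: some merge costs less.} Put $z=\mu(Z')$ and $v=\mu(V)-z$. Then $z\le2\beta v$ and $q(Z')\le1/2$. For each of the other $K$ parts $S$,
\[
(\mu(S)+z)\{1-\Delta(S,Z')\}=z\{1-q(S)\}+\mu(S)\{1-q(Z')\}+2\langle P1_S,1_{Z'}\rangle .
\]
Since $P$ fixes constants, the inner products sum to $z\{1-q(Z')\}\ge0$. The right sides thus sum to at least $v/2$. The weights $\mu(S)+z$ sum to at most $v(1+2K\beta)$. Some $S$ therefore has
\[
\Delta(S,Z')\le1-\frac1{2+4K\beta}.
\]
Merging $S$ and $Z'$ returns to $K$ parts. Optimality of $\mcS$ forces
\[
\frac1{2+4K\beta}\le12\beta+\frac1{100K},
\]
which is false when $\beta$ and $K\beta^2$ are small. \qed

\subsection{Proof of Theorem~\ref{thm:dpup}}\label{app:dp}

In a DP-means partition every merge costs at least $1/2$, and adding a part saves at most $1/2$. Lemma~\ref{lem:home} applies and shows that every cluster has a home.

Let $T$ be the home of $C$. Put $U=T\cap C$ and $t=\mu(U)/\mu(T)$, and suppose $t<1$. Since $q_0(T)=tq_0(U)+(1-t)q_0(T\setminus U)$, splitting off $U$ saves at least
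\[
(1-t)(1-\beta)+t\,q_0(T\setminus U)-3\theta .
\]
This cannot exceed $1/2$. So $t\ge1/3$, and $\mu(T)\le3\mu(C)$.

Suppose $T$ is also the home of $C'$, labeled so that $\mu(T\cap C')\ge\mu(U)$. Then $q_0(T\setminus U)\ge(1-\beta)t$. The saving is at least $(1-\beta)(1-t+t^2)-3\theta>1/2$, a contradiction. Thus the homes are distinct. Any other part contains only bad vertices and has quality below $1/20$, so there is at most one. \qed

\subsection{Construction of admissible pairs}\label{app:real}

Take a finite set of \emph{types} with positive rational masses $\pi_i$, divided into $K$ clusters of mass $1$. Let $Q$ and $\mcQ$ be stochastic matrices on the types that are self-adjoint and positive semidefinite in $L^2(\pi)$. Assume that the components of $\mcQ$ are the clusters.

Replace type $i$ by $n_i=m\pi_i$ vertices, where $m\ge K^2$ is large and clears the denominators. Then $p=Km$. For distinct vertices $x,y$ of types $i,j$, put
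\[
w_{xy}=\sqrt p\;\frac{Q(i,j)}{n_j-1_{\{i=j\}}}.
\]
This is symmetric, and all degrees equal $\sqrt p$. The matrix $W/\sqrt p$ acts as $Q$ on functions of the type. On functions supported on type $i$ with sum zero, it acts as multiplication by $-Q(i,i)/(n_i-1)$.

For large $m$ we have $\sqrt p<\min_in_i-1$. Then $I+W$ is positive definite with unit diagonal, so it is a precision matrix with absolute partial correlations $W$. Define $\mcW$ from $\mcQ$ in the same way. The pair is admissible, and
\[
\|L-\mcL\|_{(2,2)}\le\|Q-\mcQ\|_{(2,2)}+\max_i\frac1{n_i-1}.
\]
The eigenvalues of $L$ below $1$, and their eigenfunctions, are those of $I-Q$. The same holds for $\mcL$ and $I-\mcQ$. We measure sets of vertices by $\pi(S)=|S|/m$, which is proportional to $\mu$.

\subsection{Proof of Theorem~\ref{thm:kmlow} and Remark~\ref{rem:miz}}

Put $a=1/\lfloor\sqrt K/4\rfloor$, so that $4/\sqrt K\le a\le\min\{1/4,5/\sqrt K\}$. Each cluster has a \emph{stray} type of mass $a$. Clusters $1$ and $2$ also have a \emph{bridge} type of mass $a$ each. The rest of cluster $k$ is its \emph{core}, of mass $m_k\in\{1-a,1-2a\}$.

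Let $e_k$ denote the standard basis vectors of $\mathbb R^K$. Define $h=e_k$ on core $k$, $h=\one/K$ on the strays, and $h=(e_1+e_2)/2$ on the bridges. Define $h^0=e_k$ on all of cluster $k$. Put
\[
Q(i,j)=\pi_j\,h(i)\cdot h(j),\qquad \mcQ(i,j)=\pi_j\,h^0(i)\cdot h^0(j).
\]
Both are stochastic, because $\int h\,d\pi=\int h^0d\pi=\one$. We have $\mcQ=\Pi$, so $\delta=1$. Moreover,
\[
\Gamma=\int hh^Td\pi=(1-a)I+\frac aK\one\one^T-\frac a2(e_1-e_2)(e_1-e_2)^T .
\]
Its eigenvalues are $1$ on $\one$, $1-2a$ on $e_1-e_2$, and $1-a$ on the orthogonal complement. These are the nonzero eigenvalues of $Q$. Hence $\lambda_{K+1}=1$, and $F=\Gamma^{-1/2}h$ up to an orthogonal transformation.

Direct calculation gives $\int(h-h^0)(h-h^0)^Td\pi=I-\Gamma$. The maps $v\mapsto h\cdot v$ and $v\mapsto h^0\cdot v$ thus have norm $1$ and differ in norm by $\sqrt{2a}$. It follows that $\|Q-\mcQ\|_{(2,2)}\le2\sqrt{2a}$, and $\epsilon\le7K^{-1/4}$ for large $m$. Also $\langle1_C,Q1_C\rangle_\pi\ge(1-2a)^2$ for each cluster, so $\phi\le4a\le20/\sqrt K$.

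The embedding has $K+2$ locations. They are the cores $z_1,\dots,z_K$, the strays at $z_0$ with total mass $Ka$, and the bridges at $z_*$ with total mass $2a$.

A $k$-means partition does not divide a location. If it did, a vertex there could move in either direction between two parts at no cost with centers fixed. Recentering would then lower the cost unless both centroids equal that location. In that case we could merge the two parts for free and split a part with a strict gain.

One partition with $K$ parts groups $z_1,z_2,z_*$ and leaves every other location alone. Since $|z_1-z_2|^2=2/(1-2a)$, its cost is exactly $1$. We show that keeping all cores apart costs more. The eigenvalues of $\Gamma$ give
\[
m_k|z_k-z_0|^2\ge1-\frac{a}{2(1-a)}-\frac1K,\qquad
2a|z_*-z_0|^2=\frac{a(1-2/K)}{1-a}\ge a .
\]
A part formed by $z_*$ and core $j$ costs $a$ if $j\le2$, and $3a/(1+a)\ge a$ otherwise.

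If the cores are kept apart, then $z_0$ and $z_*$ each join a core, possibly the same one. A part with locations $v_i$ and masses $t_i$ costs $\sum_{i<j}t_it_j|v_i-v_j|^2/\sum_it_i$. The part containing $z_0$ has mass at most $Ka+2$. In either case the total cost is at least
\[
\frac{Ka}{Ka+2}\Big(1+a-\frac a{2(1-a)}-\frac1K\Big)\ \ge\ \frac{1+a/3-a/64}{1+a/8}\ >\ 1 .
\]
Hence two cores share a part, which proves the theorem.

For Remark~\ref{rem:miz}, omit the bridges and take $a=b/K$. Now $\phi\le2a$, and there are $K+1$ locations. Merging two cores costs $1$. Merging a core with the strays costs $(K-1)a/\{1+(K-1)a\}<1$. The optimum therefore has a part of mass $1-a+b$. \qed

\subsection{Proof of Theorem~\ref{thm:dplow}}

\emph{The graphs.} Put $N=K-1$, $T=\lfloor\log_2N\rfloor$ and $\gamma=16\log\log K/\log K$. The types are $(k,t)$, with $1\le k\le N$ and $t\in\{0,\dots,T,*\}$. Their masses are $\pi_t=2^{-t-1}$ for $t<T$, $\pi_T=2^{-T}$ and $\pi_*=1/N$. Cluster $C_k$ is the path $(k,0),\dots,(k,T)$, and cluster $C_0$ consists of the types $(k,*)$. Let $G_0$ and $G_1$ be the operators on $L^2(\pi)$ with quadratic forms
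\begin{align*}
\langle G_0f,f\rangle_\pi&=\sum_k\sum_{t<T}2^{-t-1}(f_{k,t+1}-f_{k,t})^2+\frac1{N^2}\sum_{j<k}(f_{j,*}-f_{k,*})^2,\\
\langle G_1f,f\rangle_\pi&=\frac1{2N}\sum_{j<k}(f_{j,0}-f_{k,0})^2+\frac1{8N}\sum_k(f_{k,T}-f_{k,*})^2 .
\end{align*}
Then $0\preceq G_1\preceq I$. Put $\mcQ=I-G_0/8$ and $Q=I-(G_0+\gamma G_1)/8$. For large $K$ both are stochastic with diagonal at least $1/2$, so Section~\ref{app:real} applies.

The gap of $G_0$ on $C_0$ is $1$. On a path, the positive function $h_t=2^{t/2}$ satisfies $G_0h\ge(3-2\sqrt2)h$ at levels $1,\dots,T$. The least Dirichlet eigenvalue on these levels therefore exceeds $1/6$, and by interlacing so does the gap. Hence $\delta\ge1/48$, and $\epsilon\le7\gamma$ for large $m$.

\emph{The eigenvectors.} Functions of $t$ alone form an invariant subspace of $G_0+\gamma G_1$. Its complement is spanned by products $v\otimes g$ with $\sum_kv_k=0$. There the operator acts on $g$, with form
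\[
\sum_{t<T}2^{-t-1}(g_{t+1}-g_t)^2+\frac{g_*^2}N+\frac\gamma2g_0^2+\frac\gamma{8N}(g_T-g_*)^2 .
\]
This form has exactly one eigenvalue $\xi$ below $1/6$. Let $g>0$ be its unit eigenfunction, and let $\chi$ be the indicator of $\{0,\dots,T\}$. Testing with $\chi$ gives $\xi\le\gamma$, and the gap then gives $\|g-\chi\|_\pi^2\le12\gamma$. Thus $g_0\to1$, and $\xi\ge\gamma g_0^2/2\ge\gamma/4$ for large $K$.

Sum the eigenvalue equation over levels $t+1,\dots,T$. Since $\pi_T\ge1/N$,
\[
2^{-t-1}(g_{t+1}-g_t)=\xi\sum_{l=t+1}^T\pi_lg_l-\frac\gamma{8N}(g_T-g_*)\ \ge\ \frac\gamma8\sum_{l=t+1}^T\pi_lg_l .
\]
So $g$ increases along the path. As $\sum_{l=t+1}^T\pi_l=2^{-t-1}$, we get $g_{t+1}\ge(1+\gamma/8)g_t$. The equation at $*$ reads $(1+\gamma/8-\xi)g_*=\gamma g_T/8$. Therefore
\[
g_*\ge\frac\gamma{16}\Big(1+\frac\gamma8\Big)^T\longrightarrow\infty .
\]

Let $x$ have type $(k,*)$, and put $\psi_k=(e_k-\one/N)\otimes g$. The product eigenfunctions contribute $g_*\langle1_S,\psi_k\rangle_\pi$ to $P1_S(x)$. The remaining contribution is constant on $C_0$, which has mass $1$, so its modulus is at most $\pi(S)^{1/2}$. Since $\|\psi_k-1_{C_k}\|_\pi\le\sqrt{12\gamma}+N^{-1/2}$, we obtain, uniformly in $S$ and $k$,
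\begin{equation}\label{eq:amp}
P1_S(x)=g_*\{\pi(S\cap C_k)+o(1)\,\pi(S)^{1/2}\}.
\end{equation}

\emph{Part (a).} The nearest centroid to $x$ maximizes the score $\{2P1_S(x)-q(S)\}/\pi(S)$. Suppose distinct parts $S_0,\dots,S_N$ satisfy $\pi(S_k\cap C_k)\ge b$. Then $S_0$ meets type $(k,*)$ for at least $bN$ indices $k$. At least $bN/2$ of these have $\pi(S_k)\le4/b$. One of those has $\pi(S_0\cap C_k)/\pi(S_0)\le2/(bN)$.

Take $x\in S_0$ of that type. By \eqref{eq:amp}, its score for $S_0$ is at most $o(g_*)$, and its score for $S_k$ is at least $(b^2/2-o(1))g_*$. So $x$ is not nearest to its own centroid.

\emph{Part (b).} For $x$ of type $(k,*)$, let $E_x$ be the following event. Some parts $S_0,\dots,S_N$ witness tight recovery with error $1-b$, with $x\in S_0$ and $\pi(S_0\cap C_k)\le N^{-1/2}$. Under tight recovery, the last inequality fails for at most $3\sqrt N$ indices. At least $bm/2$ of the $m$ events $E_x$ then occur. It suffices to prove $\Pr(E_x\mid y)\le24b^{-2}N^{-1/3}$.

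Condition on the partition of $V\setminus\{x\}$. By \eqref{eq:post}, $x$ joins an existing part $S$ with probability proportional to
\[
|S|\Big(\frac{|S|+u}{|S|+1+u}\Big)^{K/2}
\exp\Big\{\frac{2P1_S(x)+|y_x|^2-|Y_S|^2/(|S|+u)}{2\sigma(|S|+1+u)}\Big\}.
\]
Here $|y_x|^2\le1$ and $|Y_S|^2\le|S|$. Suppose $bm/2\le|S|\le3m$. Since $m\ge K^2$, the prefactor lies in $[bm/4,3m]$. Put $\zeta=g_*/\{\sigma(m+u)\}$. By \eqref{eq:amp}, the exponent equals
\[
\zeta\,\frac{m+u}{|S|+1+u}\,\{\pi(S\cap C_k)+o(1)\}.
\]
The middle factor lies in $[1/4,2/b]$, and the $o(1)$ is uniform in the hyperparameters.

Put $\Lambda=e^{b\zeta/10}$. For $E_x$ to occur, $x$ must join one of at most $2/b$ parts, each of weight at most $3m\Lambda$. If $E_x$ is possible at all, then parts $S_1,\dots,S_N$ are available. Each has weight at least $bm/(4\Lambda)$, and $S_k$ has weight at least $bm\Lambda^2/4$. The conditional probability of $E_x$ is therefore at most
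\[
\frac{24}{b^2}\cdot\frac{\Lambda}{\max\{\Lambda^2,N/\Lambda\}}\le\frac{24}{b^2}\,N^{-1/3}.
\]
This proves (b). \qed

\end{document}
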